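# Sharp Wasserstein–Total Variation Inequalities for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the double-loop Langevin algorithm rests on an upper bound for the Wasserstein distance between two log-concave distributions in terms of their total variation distance $\epsilon$. This work asks how *small* the Wasserstein distance can be. For isotropic log-concave distributions on $\mathbb R^d$, we show that the least possible value of $W_2$ has order $\epsilon^{3/2}/(d\sqrt{\log(1/\epsilon)})$. The best earlier lower bound was $\epsilon^2/d$. We also determine the sharp bound for every $W_p$: the exponent of $\epsilon$ is $1+1/p$ for $p<2$ and $3/2$ for $p>2$, and a logarithm appears only at $p=2$. The proof smooths the two densities with a bandwidth that varies from point to point.

## 1. Introduction

Let $\mu$ and $\nu$ be log-concave probability measures on $\mathbb R^d$, and write $\epsilon=\|\mu-\nu\|_{\rm TV}$. Guarantees for sampling and approximation are commonly stated in total variation or in Wasserstein distance, so it is useful to know what is lost in passing from one to the other. In their study of the double-loop Unadjusted Langevin Algorithm, Rolland et al. (2020, Lemma 9) proved, under a linear growth condition on the potentials, that
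$$
W_2(\mu,\nu)\le C d\,\max\big(\log(1/\epsilon),1\big)\sqrt\epsilon . \tag{1}
$$
We ask which values $W_2$, and more generally $W_p$, can take for a given $\epsilon$. The difficult half of the question is the converse of (1).

The known converse comes from Gaussian smoothing. For isotropic measures, adding noise of standard deviation $h$ changes each density by $O(dh)$ in $L^1$, and leaves the two at distance $O(W_1/h)$. Optimizing over $h$ gives the bound of Meckes and Meckes (2014):
$$
W_p(\mu,\nu)\ge W_1(\mu,\nu)\ge c\,\epsilon^2/d . \tag{2}
$$
Log-concave densities can jump, so the smoothing error can really be linear in $h$. For general densities of bounded variation, the exponent $2$ is optimal even for $W_\infty$.

Log-concavity nevertheless improves (2) for every $p>1$. In particular, for isotropic $\mu,\nu$ and $0<\epsilon\le1/2$,
$$
\frac{c\,\epsilon^{3/2}}{d\sqrt{\log(1/\epsilon)}}\ \le\ W_2(\mu,\nu)\ \le\ C\sqrt\epsilon , \tag{3}
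$$
and both sides are attained up to universal constants.

The contributions are the following:

- We prove a lower bound on $W_p$ for any two log-concave distributions (Theorem 7). Its constant is universal, and the dimension enters only through the perimeter of one of the two densities.
- We construct isotropic pairs showing that this bound is sharp simultaneously in $d$ and $\epsilon$, including the logarithm at $p=2$ (Theorem 8).
- We record the sharp form of (1) (Theorem 9). This part follows quickly from known results.

Table 1 collects the rates.

| Order | Earlier lower bound (2) | Least value of $W_p$ | Greatest value of $W_p$ |
|---|---|---|---|
| $p=1$ | $\epsilon^2/d$ | $\epsilon^2/d$ | $\epsilon\log(1/\epsilon)$ |
| $1<p<2$ | $\epsilon^2/d$ | $\epsilon^{1+1/p}/d$ | $\epsilon^{1/p}$ |
| $p=2$ | $\epsilon^2/d$ | $\epsilon^{3/2}/\big(d\sqrt{\log(1/\epsilon)}\big)$ | $\epsilon^{1/2}$ |
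| $2<p<\infty$ | $\epsilon^2/d$ | $\epsilon^{3/2}/d$ | $\epsilon^{1/p}$ |

*Table 1. Range of $W_p$ over isotropic log-concave pairs with total variation distance of order $\epsilon$ and at most $1/2$, up to constants depending only on $p$.*

**Road map.** Section 2 reviews earlier comparisons, and Section 3 introduces the perimeter of a density. Section 4 presents the lower bound and its optimality. Section 5 treats the upper bound. The proofs are in the appendices.

## 2. Related work

**Lower bounds.** Meckes and Meckes (2014) proved (2), with the smaller bounded-Lipschitz distance in place of $W_1$, using a smoothing estimate of Eldan and Klartag (2008). Marsiglietti and Pandey (2021) extended their comparisons to convex measures. Barber and Samworth (2021) showed that log-concave projection is locally $1/4$-Hölder from $W_1$ to the Hellinger distance. To our knowledge, no improvement of the exponent in (2) was known for general log-concave pairs, for any $p$.

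For densities of bounded variation, inequalities of the form (2) are of Hardy–Landau–Littlewood type (Bogachev et al., 2016). Chae and Walker (2020) obtain better exponents from higher Sobolev regularity, with two integrable derivatives corresponding to $3/2$. Such regularity fails for every uniform distribution on a convex body.

**Upper bounds.** Besides (1), upper bounds appear in Meckes and Meckes (2014) and Cattiaux and Guillin (2020). A Poincaré inequality bounds $W_2^2$ by the $\chi^2$ divergence (Jourdain, 2012; Ledoux, 2017; Liu, 2020). Section 5 applies Ledoux's argument to the common part of the two densities.

**Techniques.** Variable bandwidths are classical in adaptive estimation (Lepski et al., 1997). Barber and Samworth (2021) truncate the slope of a potential at a single level, whereas we use a geometric sequence of levels. Oscillating perturbations of a concave function are standard in minimax lower bounds (Kim and Samworth, 2016), and our examples use them on many scales at once.

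## 3. Preliminaries

Throughout, $c,C,C_0$ are positive universal constants, $|\cdot|$ is the Euclidean norm, and $Z$ is a standard Gaussian vector in $\mathbb R^d$. All probability measures on $\mathbb R^d$ have densities, and $f,g$ are the densities of $\mu,\nu$.

### 3.1. Distances between distributions

We use
$$
\|\mu-\nu\|_{\rm TV}=\tfrac12\|f-g\|_1=1-\int\min(f,g),
\qquad
W_p(\mu,\nu)=\inf\big(\mathbb E|X-Y|^p\big)^{1/p},
$$
where the infimum is over couplings of $X\sim\mu$ and $Y\sim\nu$. For $p=\infty$, the moment is replaced by an essential supremum.

### 3.2. Log-concave distributions and their perimeter

A density is *log-concave* if it equals $e^{-U}$ with $U:\mathbb R^d\to(-\infty,\infty]$ convex. It is *isotropic* if it has mean zero and identity covariance. Log-concave densities decay at least exponentially. Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).

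**Definition 1.** For a density $f$ and $v\in\mathbb R^d$, let
$$
S_v(f)=\lim_{s\downarrow0}\frac{\|f(\cdot+sv)-f\|_1}{s},
\qquad
S(f)=\sqrt{\pi/2}\ \mathbb E S_Z(f).
$$
We call $S(f)$ the *perimeter* of $f$.

By subadditivity, the limit is also the supremum over $s>0$. The perimeter is the total mass of the distributional gradient. It equals $\int|\nabla f|$ when $f$ is $C^1$, and the ratio of surface area to volume when $f$ is uniform on a convex body.

The next two lemmas are proved in Appendix A.

**Lemma 2.** *Let $f$ be a log-concave density and $g$ any density. If $\frac12\|f-g\|_1\le\frac18$, or if $f\ge g/10$, then $S(f)\le6S(g)$.*

**Lemma 3.** *An isotropic log-concave density on $\mathbb R^d$ satisfies $S(f)\le24d$.*

The order $d$ in Lemma 3 is due to Eskenazis et al. (2026); we include a short proof for completeness. By an affine change of variables, every log-concave density has finite perimeter.

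We also need the following case of Borell's lemma (Borell, 1974).

**Lemma 4.** *If $K$ is convex and symmetric about the origin, and $\Pr(Z\in K)\ge4/5$, then $\Pr(Z\notin tK)\le2^{-t}$ for all $t\ge1$.*

### 3.3. Gaussian smoothing

Write $P_h\varphi(x)=\mathbb E\varphi(x+hZ)$. If $f$ is log-concave and $h>0$, then $P_hf$ is positive, smooth and log-concave. Definition 1 gives
$$
\|P_hf-f\|_1\le hS(f),\qquad S(P_hf)\le S(f). \tag{4}
$$
Applying $P_h$ to two densities does not increase their $W_p$ distance, since the same noise can be added to both coordinates of a coupling.

## 4. Multiscale smoothing for the lower bound

We partition $\mathbb R^d$ and smooth at a different scale on each piece, using small bandwidths where the potentials are steep. This requires a bound on the smoothing error on each piece, and a bound on the difference that remains after smoothing.

### 4.1. Smoothing where the slope is small

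Where the potential changes by at most $\delta$ over one bandwidth to first order, the estimate (4) improves by a factor $\delta$, outside a small exceptional set.

**Lemma 5 (local smoothing error).** *Let $f=e^{-U}$ be a density with $U:\mathbb R^d\to\mathbb R$ smooth and convex, and suppose $S(f)\le1$. For $h>0$ and $0<\delta\le1$, let $B=\{h|\nabla U|\le\delta\}$. There is a Borel set $G\subset B$ such that*
$$
\int_G|P_hf-f|\le C_0\,\delta h,
\qquad
\int_{B\setminus G}f\le C_0\,h\log(e/\delta).
$$

No bound on the Hessian is assumed, and $C_0$ does not depend on $d$. The proof is in Appendix B.

### 4.2. Relation between smoothed densities and $W_p$

The next lemma, proved in Appendix C, controls all the scales together. Bounding them separately would lose a logarithmic factor at $p=2$.

**Lemma 6 (multiscale transport bound).** *Let $1<p\le3$, $q=p/(p-1)$, and $h_j=2^{-j}H$ with $H>0$. For densities $f,g$ with finite $p$-th moments and Borel sets $A_0,\dots,A_J$, put $M_j=\int_{A_j}(P_{h_j}f+P_{h_j}g)$. Then*
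$$
\sum_{j=0}^J\int_{A_j}|P_{h_j}f-P_{h_j}g|
\le C\,W_p(\mu,\nu)\Big(\sum_{j=0}^Jh_j^{-q}M_j\Big)^{1/q}.
$$

### 4.3. The sharp lower bound

All regimes are described by the function
$$
\Lambda_p(\epsilon)=\int_{\epsilon/2}^1t^{-2/p}\,dt,\qquad 0<\epsilon\le1 .
$$
For fixed $p$, it has order $\epsilon^{1-2/p}$ if $p<2$, equals $\log(2/\epsilon)$ if $p=2$, and has order $1$ if $p>2$.

**Theorem 7 (converse $W_p$–TV inequality).** *Let $\mu\ne\nu$ be log-concave probability measures on $\mathbb R^d$. Put $\epsilon=\|\mu-\nu\|_{\rm TV}$ and $S=\min(S(f),S(g))$. For every $1\le p\le\infty$,*
$$
W_p(\mu,\nu)\ \ge\ \frac{c\,\epsilon^{3/2}}{S\sqrt{\Lambda_p(\epsilon)}} .
$$
*If either measure is isotropic, the same bound holds with $d$ in place of $S$.*

**Theorem 8 (optimality).** *For every $d\ge1$, $1\le p<\infty$ and $0<\epsilon\le1/2$, there are isotropic log-concave measures $\mu,\nu$ on $\mathbb R^d$ such that*
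$$
c\,\epsilon\le\|\mu-\nu\|_{\rm TV}\le\epsilon,
\qquad
W_p(\mu,\nu)\le C\sqrt{\min(p,d)}\ \frac{\epsilon^{3/2}}{d\sqrt{\Lambda_p(\epsilon)}} .
$$

The proofs are in Appendices D and E. We comment on three aspects of these results.

**The transition at $p=2$.** The examples suggest the following picture, in dimension one. A layer where the potential has slope about $a$ has mass about $1/a$. Concavity permits an oscillation of wavelength $h\le1/a$ and relative amplitude $(ah)^2$ there. It contributes $\tau=ah^2$ to total variation, at a $W_p$ cost of $\tau^{3/2}a^{1/2-1/p}$. The flattest layer is therefore the cheapest for $p>2$, and the steepest for $p<2$. At $p=2$ all layers cost the same, and dividing the perturbation among them produces the logarithm.

**Both measures must be log-concave.** On $[0,1]$, take $f=1$ and $g(t)=1+n^{-1}\sin(2\pi nt)$ with $n\ge2$. Both perimeters are at most $6$, and $\epsilon=1/(\pi n)$. The distribution function of $g$ transports $\nu$ to $\mu$ and moves each point by at most $1/(\pi n^2)$, so $W_\infty\le\pi\epsilon^2$. In particular, Theorem 7 cannot be applied directly to Langevin iterates, whose laws need not be log-concave.

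**Converting guarantees.** Solving for $\epsilon$ at $p=2$ gives
$$
\|\mu-\nu\|_{\rm TV}\le C\,(SW_2)^{2/3}\log^{1/3}\Big(2+\frac1{SW_2}\Big).
$$
Only the perimeter of the target has to be controlled. The bound thus converts a $W_2$ guarantee into a total variation guarantee for any log-concave approximation of a log-concave target, such as a penalized law or a log-concave fit to the output of a sampler. The exponent obtained from (2) is $1/2$.

## 5. Isoperimetry for the upper bound

Let $\psi(\mu)$ be the least constant such that $\int|\varphi|\,d\mu\le\psi(\mu)\int|\nabla\varphi|\,d\mu$ for all Lipschitz $\varphi$ with median zero. For log-concave measures, $\psi^2$ is at most a universal multiple of the Poincaré constant (Ledoux, 2004). The recent proofs of the Kannan–Lovász–Simonovits conjecture bound the Poincaré constant of every isotropic log-concave measure by a universal constant (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). Hence $\psi\le C$ for these measures. We use this fact only for the right side of (3) and the last column of Table 1.

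**Theorem 9 (sharp upper bound).** *Let $\mu,\nu$ be log-concave with $0<\epsilon=\|\mu-\nu\|_{\rm TV}\le1/2$, and put $\psi=\psi(\mu)+\psi(\nu)$. For $1<p<\infty$,*
$$
W_p(\mu,\nu)\le\frac{p^2}{p-1}\,\psi\,(2\epsilon)^{1/p},
\qquad
W_1(\mu,\nu)\le C\psi\,\epsilon\log(1/\epsilon).
$$
*Conversely, for every $d\ge1$ and $0<\epsilon\le1/2$, there is an isotropic log-concave pair with total variation distance in $[c\epsilon,\epsilon]$ such that $W_1\ge c\epsilon\log(1/\epsilon)$ and $W_p\ge c\epsilon^{1/p}$ for all $p$.*

The proof is in Appendix F.

## 6. Conclusion

We determined, up to constants, the least and greatest Wasserstein distance between two isotropic log-concave distributions at a given total variation distance of at most $1/2$. For $W_2$, the upper bound needs neither a dimension factor nor a logarithm, while the lower bound needs both. The lower bound holds for all log-concave pairs once the dimension is replaced by the perimeter of either density.

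## A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Fix $v\neq0$, and let
$$
\omega_f(s)=\int\min\big(f(x),f(x+sv)\big)\,dx=1-\tfrac12\|f(\cdot+sv)-f\|_1 .
$$
The integrand is log-concave in $(x,s)$, so $\omega_f$ is log-concave. Since $\omega_f(0)=1$,
$$
\omega_f(1)\le\lim_{s\downarrow0}\omega_f(s)^{1/s}=e^{-S_v(f)/2}.
$$
We claim that $S_v(f)\le6S_v(g)$. We may assume $S_v(g)$ is finite, and then rescale $v$ so that $S_v(g)=1$. This gives $\omega_g(1)\ge1/2$.

Under the first hypothesis, the triangle inequality gives $\omega_f(1)\ge1/4$. Under the second, $\omega_f(1)\ge1/20$. In both cases $S_v(f)\le2\log20<6$. Averaging the claim over $v=Z$ proves the lemma. ∎

*Proof of Lemma 3.* Choose $t>0$ with $\int\min(f,t)=1/10$. The convex set $K=\{f\ge t\}$ satisfies $\mu(K^c)\le1/10$.

An isotropic log-concave density on $\mathbb R$ is bounded by $1$ and gives mass at least $1/e$ to $[0,\infty)$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Every half-space meeting the ball $B(0,1/4)$ therefore has $\mu$-measure at least $1/e-1/4>1/10$. By separation, $K$ contains this ball.

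The density
$$
g=10\min(f,t)=10\int_0^t\mathbf 1_{\{f\ge s\}}\,ds
$$
is thus a mixture of uniform densities on convex bodies $L\supset B(0,1/4)$. Each has perimeter at most $4d$, because
$$
d\operatorname{vol}(L)=\int_{\partial L}\langle x,n(x)\rangle\ge\tfrac14\operatorname{area}(\partial L),
$$
where $n$ is the outer normal. Since $S$ is convex, $S(g)\le4d$. Lemma 2 gives $S(f)\le24d$. ∎

## B. Proof of Lemma 5

Convexity gives $U(x+hZ)\ge U(x)+h\langle\nabla U(x),Z\rangle$, hence $P_hf\le f e^{h^2|\nabla U|^2/2}$. On $B$ it follows that
$$
(P_hf-f)_+\le h^2|\nabla U|^2f\le\delta h|\nabla f|,
$$
so
$$
\int_B(P_hf-f)_+\le\delta h. \tag{5}
$$
For the negative part, define
$$
D(x,v)=\tfrac12\big(U(x+v)+U(x-v)\big)-U(x).
$$
As a function of $v$, this is even, convex and nonnegative, and it vanishes at $0$. The symmetry of $Z$ and the arithmetic–geometric mean inequality give $P_hf(x)\ge f(x)\,\mathbb Ee^{-D(x,hZ)}$. Therefore
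$$
(f-P_hf)_+(x)\le f(x)\,\mathbb E\min\big(1,D(x,hZ)\big). \tag{6}
$$

**Step 1: an estimate along lines.** We show that, for $v\ne0$ and $b>0$,
$$
\int_{\{|\langle\nabla U,v\rangle|\le b\}}\min\big(b,D(x,v)\big)f(x)\,dx\le4b\,S_v(f). \tag{7}
$$
Fix $x_0$ and put $u(t)=U(x_0+tv)$. Let $w=\max(-2b,\min(u',2b))$, which is nondecreasing. By convexity,
$$
D(x_0+tv,v)\le u'(t+1)-u'(t-1).
$$
Suppose $|u'(t)|\le b$. If $w$ differs from $u'$ at $t+1$ or at $t-1$, then $w(t+1)-w(t-1)\ge b$. So in all cases
$$
\min\big(b,D(x_0+tv,v)\big)\le w(t+1)-w(t-1).
$$
The right side is nonnegative, and its integral over $\mathbb R$ is at most $8b$. Also $\sup e^{-u}\le\frac12\int|(e^{-u})'|$, since $e^{-u}$ vanishes at infinity. Hence
$$
\int_{\{|u'|\le b\}}\min\big(b,D(x_0+tv,v)\big)e^{-u(t)}\,dt\le4b\int|(e^{-u})'|\,dt .
$$
Integrating over $x_0\in v^\perp$ proves (7).

**Step 2: quantiles.** For each integer $k\ge1$, define the Borel functions
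$$
m_k(x)=\min\big\{m:\Pr\big(D(x,khZ)\le m\big)\ge\tfrac45\big\},
\qquad
r_k(x)=\min\Big(1,\frac{m_k(x)}{k\delta}\Big).
$$
By convexity $D(x,khZ)/k$ is nondecreasing in $k$, and so is $r_k(x)$.

Let $x\in B$. The event $D(x,khZ)\ge m_k(x)$ has probability at least $0.2$. The event $|\langle\nabla U(x),khZ\rangle|\le2k\delta$ has probability at least $0.95$. Both occur with probability at least $0.15$. Apply (7) with $v=khZ$ and $b=2k\delta$, and take expectations:
$$
0.15\,k\delta\int_Br_kf\le8k\delta\cdot kh\,\mathbb ES_Z(f).
$$
Since $\mathbb ES_Z(f)\le1$,
$$
\int_Br_kf\le54\,kh. \tag{8}
$$

Next, apply Lemma 4 with $t=k$ to the symmetric convex set $\{z:D(x,khz)\le m_k(x)\}$. It gives
$$
\Pr\big(D(x,hZ)>m_k(x)\big)\le2^{-k}.
$$
Splitting according to the first $k$ for which $D(x,hZ)\le m_k(x)$, we obtain
$$
\mathbb E\min\big(1,D(x,hZ)\big)\le\sum_{k\ge1}2^{1-k}\min\big(1,m_k(x)\big). \tag{9}
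$$

**Step 3: the set $G$.** Let $n=\lceil2\log_2(2/\delta)\rceil$ and $G=B\cap\{r_n<1\}$. By (8),
$$
\int_{B\setminus G}f\le54\,nh\le Ch\log(e/\delta).
$$
Fix $x\in G$. For $k\le n$ we have $r_k<1$, so $m_k=k\delta r_k$. For $k>n$ we have $\min(1,m_k)\le kr_k$ and $\delta2^{k/2}\ge1$. In both cases
$$
\min(1,m_k)\le\delta k2^{k/2}r_k .
$$
Combining this with (6), (8) and (9) yields
$$
\int_G(f-P_hf)_+\le108\,\delta h\sum_{k\ge1}k^22^{-k/2}\le C\delta h .
$$
Together with (5), this proves the lemma. ∎

## C. Proof of Lemma 6

We first show that if $|\varphi|\le\mathbf 1_A$, then
$$
|P_h\varphi(x)-P_h\varphi(y)|\le2\,\frac{|x-y|}h\,u^{3/4},
\qquad u=P_h\mathbf 1_A(x)+P_h\mathbf 1_A(y). \tag{10}
$$
Put $r=|x-y|/h$. If $r\ge1$, the left side is at most $u\le2^{1/4}u^{3/4}$.

If $r<1$, let $\gamma_x,\gamma_y$ be the densities of $x+hZ$ and $y+hZ$. Under either density, $\log(\gamma_x/\gamma_y)$ is Gaussian with mean $\pm r^2/2$ and variance $r^2$. Its $L^4$ norm is at most $r^2/2+3^{1/4}r\le2r$. The inequality $|a-b|\le\frac12(a+b)|\log(a/b)|$ and Hölder's inequality give
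$$
\int_A|\gamma_x-\gamma_y|
\le\frac12\int_A(\gamma_x+\gamma_y)\Big|\log\frac{\gamma_x}{\gamma_y}\Big|
\le2^{1/4}\,r\,u^{3/4}.
$$
This proves (10).

Now let $(X,Y)$ be an optimal coupling for $W_p$, and set
$$
\varphi_j=\mathbf 1_{A_j}\operatorname{sign}(P_{h_j}f-P_{h_j}g),
\qquad
u_j=P_{h_j}\mathbf 1_{A_j}(X)+P_{h_j}\mathbf 1_{A_j}(Y).
$$
Since $P_h$ is symmetric, $\mathbb Eu_j=M_j$ and
$$
\sum_j\int_{A_j}|P_{h_j}f-P_{h_j}g|
=\sum_j\mathbb E\big[P_{h_j}\varphi_j(X)-P_{h_j}\varphi_j(Y)\big]
\le2\,\mathbb E\Big[|X-Y|\sum_jh_j^{-1}u_j^{3/4}\Big].
$$
Let $R=(\sum_jh_j^{-q}u_j)^{1/q}$. As $q\ge3/2$,
$$
u_j\le\min\big(2,(Rh_j)^q\big)\le2\min(1,Rh_j)^{3/2}.
$$
If $R=0$, all the $u_j$ vanish. Otherwise, summing two geometric series gives
$$
\sum_jh_j^{-1}u_j^{3/4}\le2R\sum_j\min\big((Rh_j)^{-1},(Rh_j)^{1/8}\big)\le CR .
$$
Finally, $\mathbb E[|X-Y|R]\le W_p\,(\mathbb ER^q)^{1/q}$ and $\mathbb ER^q=\sum_jh_j^{-q}M_j$. ∎

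## D. Proof of Theorem 7

We first assume that $1<p\le3$, that $f=e^{-U}$ and $g=e^{-V}$ are positive and smooth, and that $S(f),S(g)\le1$. Writing $\Lambda=\Lambda_p(\epsilon)$ and $q=p/(p-1)$, we prove
$$
W_p(\mu,\nu)\ge c\,\epsilon^{3/2}\Lambda^{-1/2}. \tag{11}
$$

**Step 1: parameters.** Let $\kappa\in(0,1/8]$ be a universal constant with $4C_0\kappa^2+4\kappa\le1$. Define
$$
H=\kappa\sqrt{\epsilon/\Lambda},\qquad
h_j=2^{-j}H,\qquad
a_j=2^{jq},\qquad
\delta_j=a_jh_j=Ha_j^{1/p}.
$$
Let $J\ge1$ be the first index with $a_J>1/\epsilon$. Then $a_J\le2^q/\epsilon$.

Integrating only over $[\epsilon/2,\epsilon]$ shows that
$$
\Lambda\ge\tfrac12\epsilon^{1-2/p}. \tag{12}
$$
Thus $H\le2\kappa\epsilon^{1/p}$, which implies
$$
\delta_j\le1\quad(j<J),\qquad h_J=Ha_J^{-1/q}\le2\kappa\epsilon. \tag{13}
$$
For $j<J$, the intervals $[1/(2a_j),1/a_j]$ are disjoint and lie in $[\epsilon/2,1]$. The $j$-th contributes at least $\frac12a_j^{2/p-1}$ to $\Lambda$. Hence
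$$
\sum_{j<J}\delta_jh_j=H^2\sum_{j<J}a_j^{2/p-1}\le2H^2\Lambda=2\kappa^2\epsilon. \tag{14}
$$

**Step 2: the partition.** For $j<J$, apply Lemma 5 with parameters $(h_j,\delta_j)$ to $f$ and to $g$, and let $G_j$ be the intersection of the two resulting sets. Put $G_J=\mathbb R^d$. The sets
$$
A_j=G_j\setminus\bigcup_{i<j}G_i,\qquad 0\le j\le J,
$$
partition $\mathbb R^d$. Write $f_j=P_{h_j}f$ and $g_j=P_{h_j}g$. Using Lemma 5 and (14) for $j<J$, and (4) and (13) for $j=J$, we get
$$
\sum_{j=0}^J\int_{A_j}\big(|f_j-f|+|g_j-g|\big)\le(4C_0\kappa^2+4\kappa)\epsilon\le\epsilon. \tag{15}
$$
Recall that $\|f-g\|_1=2\epsilon$ and $h_j^{-q}=H^{-q}a_j$. The triangle inequality and Lemma 6 now give
$$
\epsilon\le\sum_{j=0}^J\int_{A_j}|f_j-g_j|
\le\frac{C\,W_p(\mu,\nu)}H\Big(\sum_{j=0}^Ja_jM_j\Big)^{1/q}. \tag{16}
$$

**Step 3: the masses of the pieces.** Since $f+g=2\min(f,g)+|f-g|$,
$$
M_j\le2\int_{A_j}\min(f,g)+e_j,
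\qquad
e_j=\int_{A_j}\big(|f-g|+|f_j-f|+|g_j-g|\big).
$$
By (15), $\sum_je_j\le3\epsilon$. Therefore $\sum_ja_je_j\le3\epsilon a_J\le3\cdot2^q$.

For the other term, the index $j=0$ contributes at most $2$. For $0\le i<J$, the set $A_{i+1}$ is disjoint from $G_i$, so Lemma 5 gives
$$
\int_{A_{i+1}}\min(f,g)\le\mu(|\nabla U|>a_i)+\nu(|\nabla V|>a_i)+2C_0h_i\log(e/\delta_i).
$$
Multiply by $a_{i+1}=2^qa_i$ and sum over $i$. The ratio of consecutive $a_i$ is at least $2$, so
$$
\sum_ia_i\,\mu(|\nabla U|>a_i)\le2\int|\nabla U|\,d\mu=2S(f)\le2,
$$
and likewise for $\nu$. The numbers $\delta_i$ with $i<J$ are at most $1$ and have ratio $2^{q-1}\ge\sqrt2$, so
$$
\sum_{i<J}a_ih_i\log(e/\delta_i)=\sum_{i<J}\delta_i\log(e/\delta_i)\le C .
$$
Altogether $\sum_ja_jM_j\le C2^q$. By (16), $W_p\ge c\,\epsilon H$. This is (11), with a constant independent of $p$.

**Step 4: general measures.** Now let $f,g$ be any distinct log-concave densities, with $S=S(f)$. The function $t\mapsto\frac12\|P_tf-P_tg\|_1$ is continuous on $[0,\infty)$ and equals $\epsilon$ at $0$. It is at most $W_1(\mu,\nu)/t$, by the corresponding bound for two translates of a Gaussian. Hence it equals $\epsilon/8$ at some $t>0$.

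The densities $P_tf$ and $P_tg$ are positive, smooth and log-concave. We have $S(P_tf)\le S$ by (4), and then $S(P_tg)\le6S$ by Lemma 2. Dilating both measures by the factor $6S$ makes both perimeters at most $1$, preserves total variation, and multiplies $W_p$ by $6S$. So (11) yields
$$
6S\,W_p(\mu,\nu)\ge c\,(\epsilon/8)^{3/2}\Lambda_p(\epsilon/8)^{-1/2}.
$$
By (12),
$$
\Lambda_p(\epsilon/8)\le\Lambda_p(\epsilon)+128\,\epsilon^{1-2/p}\le257\,\Lambda_p(\epsilon).
$$
This proves the theorem for $1<p\le3$.

For $p>3$, use $W_p\ge W_3$ and $\Lambda_3\le3\le6\Lambda_p$. For $p=1$, let $p\downarrow1$: we have $\Lambda_p\le\Lambda_1$, and $W_p\to W_1$ by dominated convergence applied to an optimal $W_1$ coupling. The isotropic statement follows from Lemma 3. ∎

## E. Proof of Theorem 8

Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. Let $\zeta=\chi'''$, with $\chi$ scaled so that $|\zeta|,|\zeta''|\le1/2$. The function $\zeta$ is orthogonal to all polynomials of degree at most two.

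Put
$$
\alpha=\frac2p-1,\qquad
J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad
N=\min\big(J,\lfloor1/|\alpha|\rfloor\big),
$$
with $N=J$ when $\alpha=0$. Then $N\ge1$ and $N|\alpha|\le1$. Let $\mathcal J=\{J-N+1,\dots,J\}$ if $p\le2$, and $\mathcal J=\{1,\dots,N\}$ if $p>2$. Write $I_j=[2^{-j},2^{1-j}]$.

**Step 1: construction.** Define a $C^1$ function $\phi$ on $[0,\infty)$ by
$$
\phi(0)=1,\qquad \phi'(1)=0,\qquad
\phi''=-\frac1N\sum_{j\in\mathcal J}4^j\mathbf 1_{I_j}.
$$
It is concave and nondecreasing. Since $\phi(1)-\phi(0)=-\int_0^1t\phi''(t)\,dt=3/2$, it takes values in $[1,5/2]$.

For $j\in\mathcal J$, let $n_j=\lceil(2^{-j}/\epsilon)^{1/2}\rceil$. As $2^{-j}\ge\epsilon$,
$$
\epsilon/4\le2^{-j}n_j^{-2}\le\epsilon .
$$
Divide $I_j$ into $n_j$ cells of length $\ell_j=2^{-j}/n_j$. On the cell $[s,s+\ell_j]$, set
$$
w(t)=\frac1{Nn_j^2}\,\zeta\Big(\frac{t-s}{\ell_j}\Big),
$$
and set $w=0$ outside the cells. On $I_j$ we have $|w''|\le4^j/(2N)$, so $\phi+w$ is concave. Moreover $\phi+w\ge1/2$, and
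$$
\|w\|_1=\frac{\|\zeta\|_1}N\sum_{j\in\mathcal J}2^{-j}n_j^{-2}\in[c\epsilon,\epsilon].
$$
Let $z=\int_0^d\phi\in[d,5d/2]$. Then $F=\phi/z$ and $\widetilde F=(\phi+w)/z$ are log-concave probability densities on $[0,d]$. They have the same mean and the same variance $\sigma^2$. Since $F\le5/(2d)$, we have $\sigma\ge cd$.

Let $\mu$ and $\nu$ be the products $F^{\otimes d}$ and $\widetilde F^{\otimes d}$, centered and dilated by $1/\sigma$. Both are isotropic and log-concave.

**Step 2: total variation.** Subadditivity over coordinates gives
$$
\|\mu-\nu\|_{\rm TV}\le\frac{d\,\|w\|_1}{2z}\le\epsilon .
$$
The densities $F$ and $\widetilde F$ agree outside $[0,1]$. This interval has probability at most $1/d$, because $\phi$ is nondecreasing. Integrating over the points with exactly one coordinate in $[0,1]$ gives
$$
\|\mu-\nu\|_{\rm TV}\ge\frac{d\,\|w\|_1}{2z}\Big(1-\frac1d\Big)^{d-1}\ge c\epsilon,
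$$
where the last factor is read as $1$ if $d=1$.

**Step 3: transport in one coordinate.** The distribution functions of $F$ and $\widetilde F$ agree outside the interiors of the cells. Inside a cell of $I_j$, they differ by at most $\ell_j/(2Nn_j^2z)$. Since $\widetilde F\ge1/(2z)$, the monotone transport moves a point of $I_j$ by at most
$$
\frac{\ell_j}{Nn_j^2}\le\frac{\epsilon^{3/2}2^{j/2}}N,
$$
and it fixes all points outside the cells.

Let $\xi$ be the absolute displacement of a point drawn from $F$. The interval $I_j$ has probability at most $\frac5{2d}2^{-j}$, so
$$
(d\,\mathbb E\xi^p)^{1/p}\le\tfrac52\,\epsilon^{3/2}N^{(\alpha-1)/2}\max_{j\in\mathcal J}2^{-j\alpha/2}.
$$
The condition $N|\alpha|\le1$ gives $N^\alpha\le2$. Together with the choice of $\mathcal J$, it also gives $2^{-j\alpha}\le2\min(1,\epsilon^\alpha)$ for $j\in\mathcal J$. On the other hand,
$$
\Lambda_p(\epsilon)=\int_{\epsilon/2}^1t^{-1-\alpha}\,dt
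\le\max\big(1,(2/\epsilon)^\alpha\big)\min\Big(\log\frac2\epsilon,\frac1{|\alpha|}\Big)
\le\frac{CN}{\min(1,\epsilon^\alpha)} .
$$
Consequently,
$$
(d\,\mathbb E\xi^p)^{1/p}\le C\epsilon^{3/2}\Lambda_p(\epsilon)^{-1/2}. \tag{17}
$$

**Step 4: transport of the product.** Transport the coordinates independently, with absolute displacements $\xi_1,\dots,\xi_d$. Let $K$ be the number of nonzero displacements. Then
$$
\mathbb E\Big(\sum_i\xi_i^2\Big)^{p/2}
\le\mathbb E\Big[K^{p/2}\sum_i\xi_i^p\Big]
=d\,\mathbb E\xi^p\cdot\mathbb E(1+K')^{p/2},
$$
where $K'$ is binomial with $d-1$ trials and success probability at most $1/d$. Since $1+K'\le d$ and $\mathbb Ee^{K'}\le e^{e-1}$, the last expectation is at most $(C\min(p,d))^{p/2}$. Taking $p$-th roots, using (17) and dividing by $\sigma\ge cd$ completes the proof. ∎

## F. Proof of Theorem 9

**Upper bounds.** Let $\rho$ have density $\min(f,g)/(1-\epsilon)$, and put $q=p/(p-1)$. We have $|d\rho/d\mu-1|\le1$ and $\|\rho-\mu\|_{\rm TV}\le\epsilon$, so
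$$
\|d\rho/d\mu-1\|_{L^p(\mu)}\le(2\epsilon)^{1/p}.
$$
Let $\varphi$ be bounded and Lipschitz, with median zero under $\mu$. The definition of $\psi(\mu)$, applied to $|\varphi|^q\operatorname{sign}\varphi$, and Hölder's inequality give $\|\varphi\|_{L^q(\mu)}\le q\psi(\mu)\|\nabla\varphi\|_{L^q(\mu)}$. Hence every bounded Lipschitz $\varphi$ satisfies
$$
\int\varphi\,d(\rho-\mu)\le b\,\|\nabla\varphi\|_{L^q(\mu)},
\qquad b=q\,\psi(\mu)(2\epsilon)^{1/p}.
$$

We now follow the interpolation argument of Ledoux (2017). The Hopf–Lax function
$$
Q_t\varphi(x)=\inf_y\Big\{\varphi(y)+\frac{|x-y|^p}{p\,t^{p-1}}\Big\}
$$
is Lipschitz in $(t,x)$ and solves $\partial_tQ_t\varphi=-|\nabla Q_t\varphi|^q/q$ almost everywhere. For $t\in[0,1]$, put
$$
\mu_t=\rho+(1-t)^p(\mu-\rho)\ge(1-t)^p\mu,
\qquad
y_t=(1-t)^{p-1}\|\nabla Q_t\varphi\|_{L^q(\mu)} .
$$
For almost every $t$, Young's inequality gives
$$
\frac d{dt}\int Q_t\varphi\,d\mu_t\le pb\,y_t-\frac{y_t^q}q\le\frac{(pb)^p}p .
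$$
Integrating over $[0,1]$ and using Kantorovich duality, we get $W_p(\mu,\rho)\le pb$. The same argument applies to $\nu$, and the triangle inequality gives the bound on $W_p$.

For $W_1\le W_p$, choose $q=\log(e/\epsilon)$. Then $p\le3$ and $\epsilon^{1/p}\le e\epsilon$, which gives the stated bound.

**Optimality.** It suffices to treat $d=1$, since taking a product with a standard Gaussian preserves all the distances involved. With $\chi$ as in Appendix E, set $R=R_0+\frac12\log(1/\epsilon)$ and $\eta=c_0e^{-2R}$, and define
$$
U(t)=|t|+\frac{t^2}R+(|t|-R)_+^2,
\qquad
w(t)=\eta\sum_{i=0}^3(-1)^{3-i}\binom3i\chi\Big(t-\frac{iR}3\Big).
$$
On $(R,R+1)$, the function $r=we^U$ and its first two derivatives are bounded by $Cc_0$, while $U''\ge2$. On the supports of the other three bumps, they are bounded by $Ce^{-2R/3}$, while $U''=2/R$. Thus $U-\log(1+r)$ is well defined and convex when the universal constant $c_0$ is small and $R_0$ is large.

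Both $e^{-U}$ and $e^{-U}+w$ are therefore log-concave. Since $w$ is a third difference, they have the same moments of orders $0$, $1$ and $2$. Normalize them to obtain centered probability measures $\mu$ and $\nu$. The normalizing constant and the common variance lie between positive universal constants. After enlarging $R_0$ if necessary, the total variation distance lies in $[c\epsilon,\epsilon]$.

The distribution functions differ by at least $c\epsilon$ on $[1,R/3]$, so $W_1\ge c\epsilon\log(1/\epsilon)$. Also,
$$
\nu([R,\infty))-\mu([R,\infty))\ge c\epsilon,
\qquad
\mu([R-s,R])\le Cs\epsilon\quad(0<s\le1).
$$
Taking $s$ to be a small universal constant shows that every coupling moves mass at least $c\epsilon$ by at least $s$. Hence $W_p\ge c\epsilon^{1/p}$. Rescaling to unit variance changes only the constants. ∎
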